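\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\vol}{\operatorname{vol}}
\allowdisplaybreaks

\title{\LARGE \bf The Minimal Data Rate of Unbiased Extremum Seeking for Delay and Diffusion PDEs with Threshold Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased extremum seeking (ES) through a diffusion PDE of length $D$ is known to converge at every exponential rate $\lambda<\min\{\omega_h/2,\pi^2/(4D^2)\}$, where $\omega_h$ is the cutoff of the high-pass filter. We show that both limits can be exceeded, and we find the exact cost in information. We consider deterministic seekers that periodically compare the filtered output with finitely many adjustable thresholds. The comparisons are noise-free, and the delays and diffusion lengths are known. For $m$ inputs, the infimum of the data rates that permit convergence at rate $\lambda$ is
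\[
m\lambda+(2\lambda-\omega_h)_+ +\textstyle\sum_{\mu}(\lambda-\mu)_+
\]
nats per unit time, where $\mu$ runs over the decay rates of the diffusion modes. Below this value, every seeker misses the rate $\lambda$ for almost every plant in a finite-dimensional family with quadratic maps and known Hessian. Above it, a single comparator suffices for smooth maps with quadratic growth, given prior bounds of any size on the map and the initial state. The filter term has no counterpart in the classical data-rate theorem, since it persists although the optimal value is neither regulated nor required as an estimate.
\end{abstract}

\section{Introduction}
Extremum seeking (ES) locates the optimum of an unknown map from measurements of its value. In many applications, the command reaches the map only after passing through a network or a heat conductor. This has motivated ES designs that compensate for delays \cite{OKT}, diffusion \cite{FKKO}, and other partial differential equations (PDEs) \cite{OK}. These designs keep a persistent perturbation and settle in a neighborhood of the optimum. Unbiased ES, introduced in \cite{YDKcdc}, removes the residual oscillation by shrinking the perturbation exponentially while amplifying the measurement.

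Yilmaz, Diagne and Krstic \cite{YDK} extend unbiased ES to delay and diffusion actuators. For a scalar quadratic map behind a diffusion PDE of length $D$, they prove local convergence at any rate
\begin{equation}
\lambda<\min\Big\{\frac{\omega_h}{2},\frac{\pi^2}{4D^2}\Big\}, \label{old}
\end{equation}
where $\omega_h$ is the cutoff of the high-pass filter. For a delay, only the first restriction appears. It also appears in the recent design for unknown time-varying delays \cite{JFY}. Prescribed-time designs with chirpy probing are developed in \cite{YK,YDKpt}. All of these works give sufficient conditions for particular algorithms with real-valued measurements. They leave open whether \eqref{old} reflects a limitation shared by all seekers.

For stabilization, limitations of this kind are expressed by the data-rate theorem \cite{TM}. A linear plant can be stabilized with decay rate $\lambda$ only if each mode with decay rate $\mu<\lambda$ is allotted $\lambda-\mu$ nats per unit time \cite{NE,Col}. Related constructions include zooming quantizers \cite{BL}, quantized control of infinite-dimensional systems \cite{Wak}, and set-membership estimation with adaptive thresholds \cite{CGV}. We are not aware of a data-rate theorem for ES, where the sensitivity of the output to the regulated error vanishes at the optimum.

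This paper proves such a theorem for deterministic seekers that observe the filtered output through periodic, noise-free threshold comparisons and know the actuator parameters. For $m$ inputs, the critical data rate is
\begin{equation}
\mathcal R(\lambda)=m\lambda+(2\lambda-\omega_h)_+ +\sum_{i=1}^m\sum_{n\ge1}(\lambda-\mu_{in})_+, \label{main}
\end{equation}
where $\mu_{in}$ is the decay rate of the $n$th diffusion mode of input $i$. For $m=1$, condition \eqref{old} describes, up to its endpoint, exactly the range in which $\mathcal R(\lambda)=\lambda$. This is the rate needed merely to transmit the digits of the optimizer. Every faster convergence rate is attainable, at the additional cost shown in \eqref{main}. Delays add nothing to this cost.

The first and last terms of the lower bound come from the classical volume count. The middle term needs a different argument, because nothing in the objective asks the seeker to learn the optimal value. Without a filter or diffusion, this term triples the data rate of scalar unbiased ES. The matching seeker works with one comparator, does not measure the actuator, and handles nonconvex maps with quadratic growth under known prior bounds. It uses the exponential state scaling of \cite{YDK}, the motion planning of \cite{LMR}, and the inflated-volume potential introduced for contextual search in \cite{LPS}.

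Section \ref{secprob} describes the plant and the sensor. The lower bound is proved in Section \ref{seclow}, and the matching seeker is constructed in Section \ref{secup}. Section \ref{secnum} evaluates the optimal rate for the examples of \cite{YDK}, and Section \ref{seccon} concludes.

\textit{Notation:} We write $s_+=\max\{s,0\}$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, the operator norm is $\|\cdot\|$, and $\vol$ is Lebesgue measure. A function $g$ is called Gevrey if on each compact interval $|g^{(j)}|\le M^{j+1}(j!)^{3/2}$ for some $M$ and all $j\ge0$.

\section{Problem Statement}\label{secprob}
The goal is to minimize an unknown map $y=Q(\theta)$, $\theta\in\mathbb R^m$. Each command $\Theta_i$ passes through a known delay $\tau_i\ge0$ and a diffusion PDE of known length $D_i\ge0$:
\begin{align}
\partial_tv_i(x,t)&=\partial_{xx}v_i(x,t),\quad x\in(0,D_i), \label{pde1}\\
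\partial_xv_i(0,t)&=0,\quad v_i(D_i,t)=\Theta_i(t-\tau_i),\\
\theta_i(t)&=v_i(0,t), \label{pde3}
\end{align}
with $\Theta(t)=0$ for $t\le0$. When $D_i=0$, these equations mean $\theta_i(t)=v_i(0,t)=\Theta_i(t-\tau_i)$. For $m=1$, the case $D_1=0$ is the delay actuator of \cite{YDK}. The case $\tau_1=0$ is its diffusion actuator, with $v=\theta+\int_0^x\alpha$ in the notation used there. We put $\bar\tau=\max_i\tau_i$.

Let $f$ be the response of $\theta$ to $\Theta$ from zero initial profiles. For $t>0$,
\begin{equation}
\theta_i(t)=f_i(t)+\sum_{n\ge1}c_{in}e^{-\mu_{in}t},\quad \mu_{in}=\frac{(2n-1)^2\pi^2}{4D_i^2}, \label{modal}
\end{equation}
where $c_{in}$ are the coefficients of $v_i(\cdot,0)$ in the basis $\cos(\sqrt{\mu_{in}}x)$. A channel with $D_i=0$ has no modes $n\ge1$, and its sums in \eqref{main} and \eqref{modal} are empty.

\begin{assumption}\label{ass}
The map is $C^3$ and has minimum $y^*=Q(\theta^*)$. For a known $B\ge1$ and all $\theta$,
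\[
Q(\theta)\ge y^*+\frac{|\theta-\theta^*|^2}{2B},\quad \|\nabla^2Q(\theta)\|,\|\nabla^3Q(\theta)\|\le B.
\]
The initial profiles are continuous. The quantities $|\theta^*|$, $|y^*|$, $|v_i(x,0)|$, and the initial filter state $|\eta(0)|$ are at most $B$.
\end{assumption}

In particular, $H=\nabla^2Q(\theta^*)$ satisfies $B^{-1}I\le H\le BI$. As in \cite{YDK}, the output is high-pass filtered:
\begin{equation}
\psi=y-\eta,\qquad \dot\eta=-\omega_h\eta+\omega_hy. \label{filter}
\end{equation}
The cutoff $\omega_h\ge0$ is known, and $\omega_h=0$ corresponds to no filtering.

Fix $h>0$ and an integer $K\ge2$, and let $t_k=kh$. At each $t_k$, $k\ge1$, the sensor compares $\psi(t_k)$ with $K-1$ thresholds. It reports one of $K$ symbols, namely the number of thresholds that do not exceed $\psi(t_k)$. Thus $K=2$ is a single comparator, and the data rate is
\begin{equation}
R=(\ln K)/h.
\end{equation}
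A \emph{seeker} is any rule that assigns to the first $k\ge0$ symbols a bounded measurable command on $(t_k,t_{k+1}]$ and the thresholds for time $t_{k+1}$. Its memory, computation, and gains are unrestricted. It \emph{converges at rate} $\lambda>0$ on a given plant if
\begin{equation}
\sup_{t\ge0}e^{\lambda t}|\theta(t)-\theta^*|<\infty. \label{goal}
\end{equation}
The requirement is on the actual input of the map, perturbation included, so it expresses unbiased convergence.

We treat the optimizer as one more mode in each channel, with $\mu_{i0}=0$, and define
\begin{equation}
\mathcal I=\{(i,n):\mu_{in}<\lambda\},\quad \Lambda=\sum_{(i,n)\in\mathcal I}(\lambda-\mu_{in}).
\end{equation}
Channel $i$ contributes the indices $n=0,\dots,N_i-1$ to $\mathcal I$. In this notation, $\mathcal R(\lambda)=\Lambda+(2\lambda-\omega_h)_+$.

\section{Rate Limit for Unbiased ES}\label{seclow}
The lower bound already holds for a small family of plants. Fix a matrix $H>0$, which the seeker may know, and take $\eta(0)=0$ and
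\begin{align}
Q(\theta)&=y^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*), \label{fam1}\\
v_i(x,0)&=\sum_{1\le n<N_i}c_{in}\cos(\sqrt{\mu_{in}}x). \label{fam2}
\end{align}
With $c_{i0}=-\theta_i^*$, the family is parametrized by $p=(y^*,c)\in\mathbb R\times\mathbb R^{\mathcal I}$.

\subsection{Error dynamics along a word}
A word $w$ of $k-1$ symbols determines the command on $[0,t_k]$, the forced response $f_w$ on that interval, and the first $k$ sets of thresholds. Apply this command to a plant $p$, whether or not $p$ would generate $w$. For $t\le t_k$, the error $\tilde\theta=\theta-\theta^*$ and the excess cost $q=y-y^*$ are
\begin{align}
\tilde\theta_{w,i}(t;c)&=f_{w,i}(t)+\sum_{0\le n<N_i}c_{in}e^{-\mu_{in}t}, \label{errw}\\
q_w(t;c)&=\tfrac12\tilde\theta_w(t;c)^\top H\tilde\theta_w(t;c).
\end{align}
Solving \eqref{filter} gives
\begin{align}
\psi_w(t;p)&=q_w(t;c)+e^{-\omega_ht}\big(y^*-F_w(t;c)\big), \label{psiw}\\
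F_w(t;c)&=\omega_h\int_0^te^{\omega_hs}q_w(s;c)\,ds.
\end{align}
These expressions are polynomial in $p$. Hence the plants that generate a given word form a Borel set.

\subsection{Converse analysis}
The diffusion design of \cite{YDK} also measures $\theta$, so we allow for that measurement in the lower bound.

\begin{theorem}\label{thlow}
Let $R<\mathcal R(\lambda)$. For every seeker, the parameters $p$ of the plants \eqref{fam1}--\eqref{fam2} on which it converges at rate $\lambda$ form a set of Lebesgue measure zero. This remains true if the seeker may choose, before each sample, to quantize a component of $\theta(t_k)$ in place of $\psi(t_k)$.
\end{theorem}

\begin{proof}
Fix an integer $C\ge1$. Let $E$ be the Borel set of $p$ with $|p|_\infty\le C$ whose closed-loop error satisfies $|\tilde\theta(t)|\le Ce^{-\lambda t}$ for all $t\ge0$. It suffices to show that $\vol E=0$.

\textbf{Step 1: Volume served by one word.}
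For a word $w$ of length $k-1$, let $G_w$ be the set of $c$ such that $|\tilde\theta_w(t;c)|\le Ce^{-\lambda t}$ on $[0,t_k]$. Evaluate \eqref{errw} at the times $t_k-jh/N_i$, $0\le j<N_i$. This defines an affine map of $(c_{in})_{n<N_i}$. Its determinant is $\exp(-t_k\sum_{n<N_i}\mu_{in})$ times the Vandermonde determinant of the distinct numbers $e^{\mu_{in}h/N_i}$. On $G_w$, each of the $N_i$ values is at most $Ce^{\lambda h}e^{-\lambda t_k}$ in magnitude. Multiplying over the channels gives
\begin{equation}
\vol G_w\le C_1e^{-\Lambda t_k}, \label{volG}
\end{equation}
with $C_1$ independent of $k$ and $w$. There are $K^{k-1}\le e^{Rt_k}$ words, so $\vol E\le2CC_1e^{(R-\Lambda)t_k}$ for every $k$. This proves the theorem when $\omega_h\ge2\lambda$.

From now on, let $\omega_h<2\lambda$, and choose $\beta$ such that
\begin{equation}
\max\{\lambda,\omega_h\}<\beta<2\lambda,\qquad \Lambda+\beta-\omega_h>R. \label{beta}
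\end{equation}

\textbf{Step 2: Distance from the thresholds.}
For $\gamma>0$, let $E_\gamma$ consist of those $p\in E$ for which, at every $t_k$ at which $\psi$ is sampled, the distance from $\psi(t_k)$ to each threshold exceeds $\gamma e^{-\beta t_k}$. Fix $c$ and a word $w$ of length $k-1$. By \eqref{psiw}, the values of $y^*$ that violate this condition at $t_k$ have total length at most $2(K-1)\gamma e^{-(\beta-\omega_h)t_k}$. We integrate over $c\in G_w$ and sum over $w$ and $k$. By \eqref{volG} and \eqref{beta},
\begin{equation}
\vol(E\setminus E_\gamma)\le2\gamma C_1\sum_{k\ge1}e^{(R-\Lambda-\beta+\omega_h)t_k}=C_2\gamma, \label{margin}
\end{equation}
where $C_2$ is finite and independent of $\gamma$.

\textbf{Step 3: Shifts that preserve the word.}
Fix $\gamma$ and an integer $J\ge1$, and let $T=t_k$ be large. For $1\le j\le J$, let $c^j$ be obtained from $c$ by adding $\zeta_j=3jCe^{-\lambda T}$ to $c_{10}$. If $p\in E_\gamma$ generates the word $w$ of length $k-1$, define
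\begin{equation}
\Phi_j(p)=\big(y^*+F_w(T;c^j)-F_w(T;c),\;c^j\big). \label{shift}
\end{equation}
We write $\Delta$ for the change in a signal when $p$ is replaced by $\Phi_j(p)$ and the command of $w$ is kept. The first component of $\tilde\theta_w$ changes by $\zeta_j$, and the others do not change. For $s\le T$, since $\beta>\lambda$,
\begin{align}
|\Delta q(s)|&\le\|H\|\big(C\zeta_je^{-\lambda s}+\zeta_j^2/2\big)\nonumber\\
&\le C_3e^{-\lambda(T+s)}\le\epsilon_Te^{-\beta s}.
\end{align}
Here $C_3$ depends only on $C,J,H$, and $\epsilon_T=C_3e^{-(2\lambda-\beta)T}$ tends to zero as $T\to\infty$. The shift of $y^*$ in \eqref{shift} makes $\Delta\psi(t)$ depend on $\Delta q$ only through times in $[t,T]$:
\begin{equation}
\Delta\psi(t)=\Delta q(t)+\omega_h\int_t^Te^{\omega_h(s-t)}\Delta q(s)\,ds.
\end{equation}
Consequently, for $t\le T$,
\begin{equation}
|\Delta\psi(t)|\le\frac{\beta\epsilon_T}{\beta-\omega_h}e^{-\beta t},\qquad |\Delta y^*|\le\frac{\omega_h\epsilon_T}{\beta-\omega_h}.
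\end{equation}
Choose $T$ so large that $|\Delta\psi(t)|<\gamma e^{-\beta t}$, $|\Delta y^*|\le1$, and $\zeta_J\le1$. This choice is uniform in $p$ and $j$.

Then $\Phi_j(p)$ also generates $w$. Indeed, suppose that the two plants have produced the same first $l<k-1$ symbols. They receive the same command up to $t_{l+1}$ and face the same thresholds. If $\psi$ is sampled, the margin in the definition of $E_\gamma$ gives the same next symbol. If a component of $\theta$ is sampled, the symbol is the same because the shift changes only $\theta^*$ and $y^*$, and leaves the actuator untouched.

\textbf{Step 4: Packing.}
For each fixed $w$, the map \eqref{shift} is a translation composed with a shear, so it preserves volume. Images that belong to different words are disjoint by Step 3. For the same word, images with different $j$ are also disjoint, because the first component of $\tilde\theta_w(T;c^j)$ lies within $Ce^{-\lambda T}$ of $3jCe^{-\lambda T}$. All images lie in the cube $|p|_\infty\le C+1$. Therefore
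\begin{equation}
J\vol E_\gamma\le(2C+2)^{1+|\mathcal I|}.
\end{equation}
Since $J$ is arbitrary, $\vol E_\gamma=0$. Letting $\gamma\to0$ in \eqref{margin} gives $\vol E=0$.
\end{proof}

The filter term is tied to the decay of the perturbation. Take $m=1$ and $\tau_1=D_1=\omega_h=0$ in \eqref{fam1}, with bounded parameters. An algorithm that alternates forever between $\theta=1$ and $\theta=-1$ can locate both outputs by interval subdivision. It thereby estimates $\theta^*=(Q(-1)-Q(1))/(2H)$ at rate $R/2$. By Theorem \ref{thlow}, no seeker can guarantee that $\theta$ itself converges at a rate above $R/3$.

\section{Unbiased ES Above the Critical Data Rate}\label{secup}
We now return to Assumption \ref{ass} and suppose that $R>\mathcal R(\lambda)$. After a slight increase of $\lambda$, which only strengthens the conclusion, we may assume that $2\lambda\ne\omega_h$.

\subsection{Motion planning and initial estimates}
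For a Gevrey function $g$, define
\begin{equation}
(\mathcal M_xg)(t)=\sum_{j\ge0}\frac{x^{2j}}{(2j)!}g^{(j)}(t).
\end{equation}
The series and its derivatives converge locally uniformly. The sum solves the heat equation, and at $x=0$ it has value $g$ and zero flux. Superposition with the free response gives the following known fact.

\begin{lemma}[see \cite{LMR}]\label{lemflat}
Let $f:\mathbb R\to\mathbb R^m$ be Gevrey and vanish for $t\le\bar\tau$. The command
\begin{equation}
\Theta_i(t)=(\mathcal M_{D_i}f_i)(t+\tau_i) \label{command}
\end{equation}
has forced response $f$, and for $t>0$,
\begin{equation}
v_i(x,t)=(\mathcal M_xf_i)(t)+\sum_{n\ge1}c_{in}e^{-\mu_{in}t}\cos(\sqrt{\mu_{in}}x). \label{profile}
\end{equation}
\end{lemma}

The seeker can therefore prescribe $f$, provided that it does so $\bar\tau$ time units ahead. Fix a nondecreasing Gevrey function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $\varphi(t)=\chi(1+t)\chi(1-t)$. This pulse is supported in $[-1,1]$ and satisfies $0\le\varphi\le\varphi(0)=1$.

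The seeker begins with an experiment of fixed duration, which has no effect on the exponential rate.

\begin{lemma}\label{leminit}
For every $\epsilon>0$, there are a sampling instant $T_0$ and an experiment with the following properties under Assumption \ref{ass}. By time $T_0-\bar\tau-h$, the experiment returns $\hat\theta_0$, $\hat\eta_0$, and a symmetric matrix $\hat H$. Each of the quantities
\begin{gather*}
|\hat\theta_0-\theta^*|,\quad \|\hat H-H\|,\quad |\eta(T_0)-y^*-\hat\eta_0|,\\
\textstyle\sum_i\sum_{n\ge1}|c_{in}|e^{-\mu_{in}T_0}
\end{gather*}
is at most $\epsilon$. The planned response $f^0$ equals $\hat\theta_0$ for $t\ge T_0$, and it ranges over a finite set of Gevrey functions that does not depend on the plant.
\end{lemma}

Appendix A describes the experiment.

\subsection{Estimation from threshold comparisons}
After scaling, the remaining unknowns will obey a system of the form
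\begin{equation}
X_{k+1}=AX_k+\xi_k,\quad o_k=g_kX_k+\nu_k,\quad k\ge1. \label{lin}
\end{equation}
Here $X_k\in\mathbb R^d$, the matrix $A$ is diagonal with entries larger than one, and the rows $g_k$ have entries in $[-1,1]$. Only comparisons of $o_k$ with $K-1$ thresholds are available.

Let $\mathbb B=[-1,1]^d$, $r=1/(\min_jA_{jj}-1)$, and $P_1=\mathbb B$. At step $k$, choose as thresholds the levels of $X\mapsto g_kX$ that cut $P_k+r\mathbb B$ into $K$ parts of equal volume. Let $I_k$ be the closure of the reported interval, and set
\begin{align}
P_k'&=\{X\in P_k:\operatorname{dist}(g_kX,I_k)\le1\}, \label{est1}\\
P_{k+1}&=AP_k'+\mathbb B. \label{est2}
\end{align}
The estimate $\hat X_k$ is the centroid of the convex body $P_k$. Cutting an inflated set, rather than $P_k$ itself, is the idea of \cite{LPS}, where the unknown vector is constant. The next lemma shows that the idea also works for expanding dynamics, without loss of data rate.

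\begin{lemma}\label{lemest}
If $\det A<K$, there is an integer $L\ge d$, depending only on $A$ and $K$, with the following property. Let $g_k$ be $L$-periodic, and suppose that
\begin{equation}
\text{any $d$ of $g_1A,\dots,g_LA^L$ are linearly independent.} \label{indep}
\end{equation}
Then there is $C_0$, depending only on $A$, $K$, and the rows, such that $|X_k-\hat X_k|_\infty\le C_0$ whenever $X_1\in\mathbb B$ and $\xi_j\in\mathbb B$, $|\nu_j|\le1$ for $1\le j<k$.
\end{lemma}

The proof is in Appendix B.

\subsection{Perturbation signal, estimator and error dynamics}
Let $A$ have the diagonal entries $e^{(\lambda-\mu_{in})h}$, $(i,n)\in\mathcal I$. If $\omega_h<2\lambda$, append a filter coordinate with entry $e^{(2\lambda-\omega_h)h}$. In both cases,
\begin{equation}
\det A=e^{h\mathcal R(\lambda)}<K.
\end{equation}
Take $L$ from Lemma \ref{lemest}. Given $L$-periodic directions $b_k\in[-1,1]^m$, let $g_k$ have the entry $b_{k,i}$ in position $(i,n)$, and the entry $1$ in the filter position if there is one.

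The directions can be chosen so that \eqref{indep} holds. For any $d$ indices in $\{1,\dots,L\}$, the corresponding determinant is a polynomial in $b_1,\dots,b_L$. To see that it is not identically zero, assign the $i$th unit vector to $N_i$ of these indices, for each $i$. If the filter coordinate is present, assign the zero vector to the remaining index. After reordering, the matrix is block triangular. Its filter entry is positive, and its other diagonal blocks are $(e^{(\lambda-\mu_{in})t_k})_{k,n}$. These are nonsingular because a nontrivial combination of $N_i$ distinct real exponentials has at most $N_i-1$ real zeros. We fix directions at which none of these finitely many polynomials vanishes. This also fixes $C_0$.

Let $a\in(0,1)$ be small, with $a^2<h/2$, and run the experiment of Lemma \ref{leminit} with $\epsilon=a^6$. For small $a$, we have $\|\hat H\|,\|\hat H^{-1}\|\le2B$. We move the time origin to $T_0$ and renumber the samples accordingly. From now on, $c_{in}$ for $n\ge1$ denotes the coefficient of the free response at the new origin, and $c_{i0}=\hat\theta_{0,i}-\theta_i^*$. Thus
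\begin{equation}
\textstyle\sum_i\sum_{n\ge0}|c_{in}|\le(m+1)a^6. \label{smallc}
\end{equation}

The perturbation is a train of short, decaying pulses,
\begin{equation}
S(t)=a^2e^{-\lambda t}\sum_{k\ge1}\hat H^{-1}b_k\,\varphi\Big(\frac{t-t_k}{a^2}\Big). \label{dither}
\end{equation}
From the estimates $\hat X_k$, the seeker forms a correction $u$ that cancels the slow modes:
\begin{align}
\hat c^k_{in}&=a^3e^{-(\lambda-\mu_{in})t_k}\hat X_{k,in},\\
u_i^k(t)&=\sum_{0\le n<N_i}\hat c^k_{in}e^{-\mu_{in}t},\\
u(t)&=\sum_{k\ge2}\chi\Big(\frac{t-t_k-\bar\tau}{h}\Big)\big(u^k(t)-u^{k-1}(t)\big). \label{corr}
\end{align}
Note that $u^1=0$, since $\hat X_1=0$. The command is \eqref{command} with
\begin{equation}
f=f^0+S-u.
\end{equation}
The estimator \eqref{est1}--\eqref{est2} is driven by the demodulated samples
\begin{align}
o_k=a^{-5}e^{2\lambda t_k}\Big[&\psi(t_k)+\hat\eta_0e^{-\omega_ht_k}\nonumber\\
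&+S(t_k)^\top\hat H\big(u(t_k)-\tfrac12S(t_k)\big)\Big]. \label{demod}
\end{align}

These rules define a seeker. The estimate $\hat X_k$ is available at $t_{k-1}$, and the $k$th term of \eqref{corr} enters the command only after $t_k$. The signal $S$ enters the command only after time $-\bar\tau$, when $\hat H$ is known. Neither $S$ nor $u$ affects $\theta$ before the new origin, so Lemma \ref{leminit} remains valid. Finally, $o_k$ is an increasing affine function of $\psi(t_k)$ whose coefficients are known at $t_{k-1}$. Thresholds for $o_k$ therefore translate into thresholds for $\psi(t_k)$. On words for which $\hat H$ is singular or some $P_k'$ is empty, the seeker may be defined arbitrarily. Such words will not occur.

For the analysis, we scale the unknowns as in \cite{YDK}:
\begin{align}
X_{k,in}&=a^{-3}e^{(\lambda-\mu_{in})t_k}c_{in},\quad(i,n)\in\mathcal I,\\
\eta_f(t)&=a^{-5}e^{2\lambda t}\big(y^*+\hat\eta_0e^{-\omega_ht}-\eta(t)\big).
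\end{align}
When the filter coordinate is present, its value in $X_k$ is $\eta_f(t_k)$. We define $\xi_k$ and $\nu_k$ by \eqref{lin}. With $q=y-y^*$, equation \eqref{filter} and Lemma \ref{leminit} give
\begin{equation}
\dot\eta_f=(2\lambda-\omega_h)\eta_f-\omega_ha^{-5}e^{2\lambda t}q,\quad|\eta_f(0)|\le a. \label{etaf}
\end{equation}
For $t\ge0$, the error is $\theta-\theta^*=S+\vartheta$, where
\begin{equation}
\vartheta_i(t)=\sum_{n\ge0}c_{in}e^{-\mu_{in}t}-u_i(t). \label{resid}
\end{equation}

\subsection{Convergence analysis}
The following theorem, stated in the original time variable, matches Theorem \ref{thlow}.

\begin{theorem}\label{thup}
Let $R>\mathcal R(\lambda)$ and $B\ge1$. There are $a>0$ and $C<\infty$, depending only on $\lambda,B,K,h,\omega_h,m$ and the $\tau_i,D_i$, such that the seeker above achieves
\begin{align}
|\theta(t)-\theta^*|+|\Theta(t)-\theta^*|&\le Ce^{-\lambda t},\\
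\max_{i,x}|v_i(x,t)-\theta_i^*|&\le Ce^{-\lambda t},\\
0\le y(t)-y^*&\le Ce^{-2\lambda t}
\end{align}
for all $t\ge0$ and every plant that satisfies Assumption \ref{ass}.
\end{theorem}

\begin{proof}
We work in the shifted time. In Steps 1--3, the constants in $\mathcal O(\cdot)$ are independent of $a$, of the time indices, and of the plant. We prove by induction on $k\ge0$ that
\begin{equation}
|X_j-\hat X_j|_\infty\le C_0,\qquad1\le j\le k. \label{ind}
\end{equation}
The statement is empty for $k=0$. Assume that it holds for some $k$.

\textbf{Step 1: Residual error.}
We claim that
\begin{equation}
|\vartheta(t)|=\mathcal O(a^3)e^{-\lambda t},\qquad0\le t\le t_{k+1}. \label{resbound}
\end{equation}
If $t\le t_2+\bar\tau$, then $u(t)=0$, and the claim follows from \eqref{smallc}. Otherwise, $t-\bar\tau\in[t_j,t_{j+1}]$ for some $2\le j\le k$, and $u(t)$ is a convex combination of $u^{j-1}(t)$ and $u^j(t)$. For $l\in\{j-1,j\}$ and $(i,n)\in\mathcal I$, the hypothesis \eqref{ind} gives
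\begin{align}
|c_{in}-\hat c^l_{in}|e^{-\mu_{in}t}&\le C_0a^3e^{-\lambda t_l}e^{-\mu_{in}(t-t_l)}\nonumber\\
&\le C_0a^3e^{\lambda(\bar\tau+2h)}e^{-\lambda t}. \label{coef}
\end{align}
The modes outside $\mathcal I$ have $\mu_{in}\ge\lambda$ and contribute $\mathcal O(a^6)e^{-\lambda t}$ by \eqref{smallc}. This proves \eqref{resbound}.

\textbf{Step 2: Filter state.}
Assumption \ref{ass} implies $0\le q\le B(|S|^2+|\vartheta|^2)$. We have $|S(t)|=\mathcal O(a^2)e^{-\lambda t}$, and $S$ is nonzero for a total time of at most $2a^2$ in each sampling interval. Together with \eqref{resbound}, this yields
\[
\int_{t_j}^{t_{j+1}}e^{2\lambda t}q(t)\,dt=\mathcal O(a^6),\qquad0\le j\le k.
\]
It follows from \eqref{etaf} that
\begin{equation}
\eta_f(t_{j+1})=e^{(2\lambda-\omega_h)h}\eta_f(t_j)+\mathcal O(a),\quad0\le j\le k. \label{etarec}
\end{equation}
The modal coordinates of $X_j$ evolve without disturbance, and they are $\mathcal O(a^3)$ at $j=1$. Hence $X_1=\mathcal O(a)$ and $\xi_j=\mathcal O(a)$ for $1\le j\le k$. If $\omega_h>2\lambda$, the recursion \eqref{etarec} is a contraction, so also $\eta_f(t_j)=\mathcal O(a)$ for $j\le k+1$.

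\textbf{Step 3: Demodulated samples.}
Expand $Q$ at $\theta^*$ and use $\|\hat H-H\|\le a^6$ and \eqref{resbound}. On $[0,t_{k+1}]$, this gives
\begin{equation}
q=\tfrac12S^\top\hat HS+S^\top\hat H\vartheta+\mathcal O(a^6)e^{-2\lambda t}.
\end{equation}
Moreover, $\psi+\hat\eta_0e^{-\omega_ht}=q+a^5e^{-2\lambda t}\eta_f$ and $S(t_j)^\top\hat H=a^2e^{-\lambda t_j}b_j^\top$. Substituting into \eqref{demod} and using \eqref{resid} and \eqref{smallc}, we obtain for $1\le j\le k$
\begin{align}
o_j&=\eta_f(t_j)+a^{-3}e^{\lambda t_j}b_j^\top\big(\vartheta(t_j)+u(t_j)\big)+\mathcal O(a)\nonumber\\
&=\eta_f(t_j)+\sum_{(i,n)\in\mathcal I}b_{j,i}X_{j,in}+\mathcal O(a).
\end{align}
The term $\eta_f(t_j)$ is either a coordinate of $X_j$ or is $\mathcal O(a)$ by Step 2. In both cases, $\nu_j=\mathcal O(a)$.

We now fix $a$, independently of $k$ and of the plant, so small that $X_1\in\mathbb B$, $\xi_j\in\mathbb B$, and $|\nu_j|\le1$ for $1\le j\le k$. Lemma \ref{lemest} then gives \eqref{ind} for $k+1$, which closes the induction.

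\textbf{Step 4: Convergence of the input, state and output.}
The bound \eqref{resbound} now holds for all $t\ge0$. Thus $\theta-\theta^*=S+\vartheta$ is $\mathcal O(e^{-\lambda t})$, and $q=\mathcal O(e^{-2\lambda t})$.

Since $\mathcal M_xe^{-\mu t}=\cos(\sqrt\mu\,x)e^{-\mu t}$, equation \eqref{profile} gives
\begin{align*}
v_i(x,t)-\theta_i^*={}&\mathcal M_x\Big[S_i-u_i+\sum_{0\le n<N_i}c_{in}e^{-\mu_{in}t}\Big]\\
&+\mathcal O(e^{-\lambda t}).
\end{align*}
Consider the bracket on the interval $t-\bar\tau\in[t_j,t_{j+1}]$. By \eqref{dither}, \eqref{corr}, and \eqref{coef}, it is a linear combination of a fixed finite family of Gevrey functions of $t-t_j$, with coefficients $\mathcal O(e^{-\lambda t_j})$. The family consists of exponentials and their products with the rescaled step and pulses. Therefore $v_i(x,t)-\theta_i^*=\mathcal O(e^{-\lambda t})$ uniformly on $[0,D_i]$, with a constant that now depends on the fixed $a$. Setting $x=D_i$ gives the bound on $\Theta_i$.

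Before the shifted origin, $f=f^0$ belongs to a fixed finite set, and the free response of each PDE is bounded by $B$ by the maximum principle. Enlarging $C$ covers this initial interval.
\end{proof}

\begin{corollary}\label{cor}
For every $B\ge1$, the supremum of the rates that a seeker can guarantee under Assumption \ref{ass} is the unique solution $\lambda^*$ of $\mathcal R(\lambda^*)=R$. If all $D_i=0$, then
\begin{equation}
\lambda^*=\min\Big\{\frac Rm,\frac{R+\omega_h}{m+2}\Big\}. \label{delayrate}
\end{equation}
Otherwise, as $R\to\infty$ with the other parameters fixed,
\begin{equation}
\lambda^*\sim\Big(\frac{3\pi R}{2\sum_iD_i}\Big)^{2/3}. \label{diffrate}
\end{equation}
\end{corollary}

\begin{proof}
The function $\mathcal R$ is continuous and increases strictly from $0$ to $\infty$. The plants \eqref{fam1}--\eqref{fam2} with $H=I$ and small $|p|_\infty$ satisfy Assumption \ref{ass} and form a set of positive measure. Theorems \ref{thlow} and \ref{thup} thus give the first claim. If all $D_i=0$, then $\mathcal R(\lambda)=\max\{m\lambda,(m+2)\lambda-\omega_h\}$, which gives \eqref{delayrate}. Comparison with an integral shows that $\sum_{n\ge1}(\lambda-\mu_{in})_+=\frac{2D_i}{3\pi}\lambda^{3/2}+\mathcal O(\lambda)$, which gives \eqref{diffrate}.
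\end{proof}

The same proofs cover a sensor that may form its $K$-valued symbol from the entire past of $\psi$, as the encoder does in the classical data-rate theorem. Such a sensor can recover $y-\eta(0)=\psi+\omega_h\int_0^t\psi$ and emulate a filter with cutoff above $2\lambda$. By Theorem \ref{thup} and Step 1 of the proof of Theorem \ref{thlow}, its critical rate is $\Lambda$. The term $(2\lambda-\omega_h)_+$ is therefore exactly the cost of using a threshold sensor in place of such an encoder.

\section{Numerical Example}\label{secnum}
We evaluate Corollary \ref{cor} for the two scalar examples of \cite{YDK}: a delay of $5$ seconds and a diffusion PDE of length $1$, both with $\omega_h=1$. For a single comparator, $R=(\ln2)/h$. The values below are roots of $\mathcal R(\lambda)=R$, not simulation results.

\begin{center}
\begin{tabular}{c|cc}
bits per second & $\lambda^*$, delay & $\lambda^*$, diffusion\\ \hline
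$0.1$ & $0.0693$ & $0.0693$\\
$1$ & $0.564$ & $0.564$\\
$10$ & $2.64$ & $2.60$\\
$100$ & $23.4$ & $18.2$\\
$1000$ & $231$ & $129$
\end{tabular}
\end{center}

The rate $\lambda=0.04$ simulated in \cite{YDK} is attainable for either actuator with one bit every $17$ seconds. The two actuators have the same optimal rate until it reaches $\pi^2/4\approx2.47$. Ten bits per second are enough to pass this value. Beyond it, the diffusion modes take a growing share of the data rate.

\section{Conclusion}\label{seccon}
We have determined the critical data rate of unbiased ES through known delays and diffusion PDEs under periodic threshold measurements. The two limits in \eqref{old} mark the convergence rates at which the filter state and the first diffusion mode begin to consume information. Both can be passed, at the cost given in \eqref{main}.

The result concerns the exponent of convergence, and the boundary case $R=\mathcal R(\lambda)$ is not decided. The matching seeker is meant to establish sharpness: it relies on exact comparisons, and its initial experiment and narrow pulses can make the constant in Theorem \ref{thup} very large. The best such constant at a given excess data rate, and the effect of sensor noise, remain to be found.

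\section*{APPENDIX}

\subsection{Proof of Lemma \ref{leminit}}
Let $\sigma\in(0,1)$ be small. In this proof, the constants in $\mathcal O(\cdot)$ are independent of $\sigma$ and of the plant. Put $\bar\eta=Q(0)$ if $\omega_h>0$, and $\bar\eta=\eta(0)$ if $\omega_h=0$. By Assumption \ref{ass}, a known constant $B_1$ bounds $|Q-\bar\eta|$ and $|\nabla Q|$ on the ball $|\theta|\le B+2$.

Suppose first that $f=0$. We have $|c_{in}|\le2B$, and the free response of each PDE is bounded by $B$. Hence there is a time $T_1$, independent of the plant, such that for $t\ge T_1$,
\[
\textstyle\sum_i\sum_{n\ge1}|c_{in}|e^{-\mu_{in}t}\le\sigma,\qquad|\eta(t)-\bar\eta|\le\sigma.
\]

Choose finite $\sigma$-nets $\mathcal N$ of the ball $|\theta|\le B+1$ and $\mathcal L$ of the interval $[-B_1,B_1]$. Assign a separate sampling instant $t_k>T_1+\bar\tau+h$ to each of the $M$ pairs $(z,\ell)\in\mathcal N\times\mathcal L$. For this test, include the pulse $z\varphi((t-t_k)/\delta)$ in $f^0$ and set all thresholds to $\ell$. Let $T_0$ be a sampling instant at least $\bar\tau+h$ after the last test. Complete $f^0$ with the step $\hat\theta_0\chi(1+(t-T_0)/\delta)$, where $\hat\theta_0\in\mathcal N$ is selected below. For $\delta<h/2$, this plan is causal and ranges over a finite set.

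Before $T_0$, the function $f^0$ is nonzero for a total time of at most $(2M+1)\delta$. It therefore changes $\eta$ on $[0,T_0]$ by at most $2B_1\omega_h(2M+1)\delta$. Choose $\delta$ so that this is at most $\sigma$. Then $|\eta-\bar\eta|\le2\sigma$ on $[T_1,T_0]$, and each test compares $\ell$ with $Q(z)-\bar\eta+\mathcal O(\sigma)$.

Let $\hat Q(z)$ be the largest level reached in the tests at $z$, or $-B_1$ if none is reached. Extend $\hat Q$ to the ball $|\theta|\le B+1$ by taking its value at a nearest point of $\mathcal N$. Then $\hat Q=Q-\bar\eta+\mathcal O(\sigma)$ on this ball. Let $\hat\theta_0$ minimize $\hat Q$ over $\mathcal N$, and set $\hat\eta_0=-\hat Q(\hat\theta_0)$. We get $Q(\hat\theta_0)-y^*=\mathcal O(\sigma)$, and therefore
\[
|\hat\theta_0-\theta^*|=\mathcal O(\sigma^{1/2}),\qquad\hat\eta_0=\eta(T_0)-y^*+\mathcal O(\sigma),
\]
where the first estimate uses quadratic growth. With $s=\sigma^{1/3}$ and the unit vectors $\mathbf e_i$, define
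\begin{align*}
\hat H_{ij}=s^{-2}\big[&\hat Q(\hat\theta_0+s\mathbf e_i+s\mathbf e_j)-\hat Q(\hat\theta_0+s\mathbf e_i)\\
&-\hat Q(\hat\theta_0+s\mathbf e_j)+\hat Q(\hat\theta_0)\big].
\end{align*}
For small $\sigma$, all these points lie in the ball. The bound on $\nabla^3Q$ gives $\|\hat H-H\|=\mathcal O(\sigma/s^2+s+\sigma^{1/2})=\mathcal O(\sigma^{1/3})$. Taking $\sigma$ small enough proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lemest}}
As long as the disturbance bounds hold, induction gives $X_k\in P_k$ and $X_j\in P_j'$ for $j<k$. All sets used below are therefore nonempty, compact, and convex. Put $Z_k=P_k+r\mathbb B$ and $V_k=\vol Z_k$, and let $W_k$ be the length of the interval $g_kZ_k$.

Since $1+r=r\min_jA_{jj}$, we have
\[
Z_{k+1}=AP_k'+(1+r)\mathbb B\subset A(P_k'+r\mathbb B).
\]
Every $X\in P_k'+r\mathbb B$ lies in $Z_k$ and satisfies $\operatorname{dist}(g_kX,I_k)\le\kappa$, where $\kappa=1+rd$. If $X$ is uniformly distributed on $Z_k$, the density of $g_kX$ is at most $d/W_k$. Indeed, over each level section, $Z_k$ contains the two cones with apexes at the extrema of $g_kX$. Their total volume is the area of the section times the width of $Z_k$ in the normal direction, divided by $d$. It follows that
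\begin{equation}
V_{k+1}\le\det A\cdot\min\Big\{1,\frac1K+\frac{2\kappa d}{W_k}\Big\}V_k. \label{pot}
\end{equation}
Because $\det A<K$, we can choose $W$, and then $L\ge d$, such that
\[
\varrho:=\det A\Big(\frac1K+\frac{2\kappa d}{W}\Big)<1,\quad\varrho^{L-d+1}(\det A)^{d-1}\le1.
\]
These choices do not depend on the rows $g_k$.

Call step $k$ narrow if $W_k<W$. Consider a block of steps $k=jL+1,\dots,jL+L$, and let $l=jL+L+1$. If fewer than $d$ steps of the block are narrow, then \eqref{pot} gives $V_l\le V_{jL+1}$.

Suppose instead that at least $d$ steps are narrow. Take two points of $P_l$ and trace them backward through \eqref{est2}. Their differences $\Delta_k\in P_k-P_k$ satisfy $|\Delta_{k+1}-A\Delta_k|_\infty\le2$. Since $A^{-1}$ is a contraction, $|\Delta_k-A^{k-l}\Delta_l|_\infty\le2L$ within the block. At a narrow step, $|g_k\Delta_k|\le W$, and hence
\[
\big|g_kA^{k-jL}\big(A^{-L-1}\Delta_l\big)\big|\le W+2Ld.
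\]
By \eqref{indep}, any $d$ of these rows form an invertible matrix, and by periodicity only finitely many such matrices occur. Thus the diameter of $P_l$, and with it $V_l$, is bounded by a constant independent of $j$.

In either case, $V_l\le\max\{V_{jL+1},V_*\}$ for a constant $V_*$. Within a block, $V_k$ grows by at most the factor $(\det A)^L$. Hence $V_k$ is uniformly bounded. Finally, suppose that two points of $P_k$ differ by $s$ in some coordinate. Each section of $Z_k$ normal to that coordinate and lying between the two points contains a cube of side $2r$. Therefore $V_k\ge(2r)^{d-1}s$. This bounds the diameter of $P_k$, which contains both $X_k$ and $\hat X_k$. \hfill$\blacksquare$

\end{document}
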